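\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\lb}{\underline\beta}

\title{Minimax Sample Complexity of Score Estimation and Causal Ordering\\ in Non-linear Additive Gaussian Noise Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many observations are needed to recover a topological order of a non-linear additive Gaussian noise model. Suppose that there are $d$ variables, that each mechanism is $\beta$-H\"older with at most $k$ arguments, and that every edge satisfies the curvature margin $C_m$ of Zhu, Locatello and Cevher. For error probability $\delta$, the sample complexity is
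\[
C_m^{-\frac{4\beta+k}{4(\beta-2)}}\sqrt{\log(d/\delta)}+C_m^{-\frac{\beta}{\beta-2}}\log(d/\delta)
\]
for all $\beta>2$ and $k\ge1$, with no restriction on out-degrees. In terms of the margin, this is polynomially less than the cost of estimating the Jacobian of the score. For graphs of bounded degree, we also determine the minimax risk of estimating the score itself.
\end{abstract}

\section{Introduction}

In a non-linear additive Gaussian noise model, the leaves of the causal graph can be read from the Jacobian of the score $\nabla\log p$ \cite{rolland}. Zhu, Locatello and Cevher \cite{zhu} studied this principle with finitely many samples. They introduced a curvature margin $C_m$ and stated upper bounds on the score estimation error and on the probability of a wrong order. We replace both bounds by minimax rates.

\textbf{Contributions:}
\begin{enumerate}
\item We find the minimax score matching risk when the graph is unknown and has bounded degree (Theorem~\ref{thm:score}). For $\beta=2$ it is of order $d\,(n^{-2/(k+4)}+\sqrt{\log d/n})$ once $n\ge\log d$. The bound of \cite{zhu} and the minimax rate for general Lipschitz scores \cite{wibisono} decay as $n^{-2/(d+4)}$.
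\item Our main result is the minimax sample complexity of order recovery, jointly in $C_m$, $d$ and $\delta$ (Theorem~\ref{thm:order}). The graph is any DAG of in-degree at most $k$, and the noise variances are unknown and may differ. To our knowledge, matching bounds were previously available only for linear models \cite{gaotai,oh} and for equivalence classes of poly-forests \cite{gaowang}.
\item We show that ordering is strictly easier than estimating the Jacobian of the score to the accuracy of the margin. We also show that the margin alone, without further smoothness, permits no uniform guarantee.
\end{enumerate}

\textbf{High-level motivation and background:} Score-based methods first estimate a function and then ask whether it is constant. Only the answer to this question matters for the order. In nonparametric problems, testing is often cheaper than estimation \cite{ingster}, so one may hope to order the variables at a testing rate.

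The obstacle is that both hypotheses contain unknown functions. The mechanisms can be learned only at the slower estimation rate. Moreover, with unbounded out-degrees we have no uniform control of the smoothness of marginal densities. We construct a statistic in which the errors of the estimated mechanisms enter only at second order, and which requires no smoothness of the marginals.

\textbf{Notations:} We write $[d]=\{1,\dots,d\}$, $x_S=(x_i)_{i\in S}$, and $|\cdot|$ for the Euclidean norm or the cardinality. Positive constants $c,C,C_0,C_1,\dots$ depend only on the parameters $k,\beta,B$ below and, in Theorem~\ref{thm:score}, on the out-degree bound. The values of $c$ and $C$ may change between occurrences. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants. The margin $C_m$ is never hidden.

\section{Preliminaries}

\subsection{Score matching}
The score of a density $p$ on $\R^d$ is $s=\nabla\log p$. An estimate $\hat s$, computed from $n$ independent observations, is evaluated by the explicit score matching loss \cite{hyvarinen}
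\[
J_{\rm ESM}(\hat s,p)=\tfrac12\int|\hat s(x)-s(x)|^2p(x)\,dx .
\]

\subsection{Function space}
For $\beta>1$, let $\lb=\lceil\beta\rceil-1$. The H\"older norm $\|f\|_{C^\beta}$ is the maximum of the supremum norms of the partial derivatives of orders $0,\dots,\lb$ and the $(\beta-\lb)$-H\"older seminorms of those of order $\lb$.

\subsection{Causal discovery}
Consider a DAG on $[d]$ with parent sets $\PA_i$ and child sets $\CH_i$. The data follow
\begin{equation}\label{eq:model}
x_i=f_i(x_{\PA_i})+\epsilon_i,\qquad \epsilon_i\sim\N(0,\sigma_i^2)\ \text{independent}.
\end{equation}
A topological order lists every parent before its children. For twice differentiable mechanisms,
\begin{equation}\label{eq:jac}
\partial_js_j(x)=-\frac1{\sigma_j^2}+\sum_{i\in\CH_j}\frac{(x_i-f_i)\,\partial_j^2f_i-(\partial_jf_i)^2}{\sigma_i^2}.
\end{equation}
This function is constant when $j$ is a leaf. The SCORE algorithm \cite{rolland} repeatedly removes the node for which its estimated variance is smallest.

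\section{Theoretical results for causal discovery}

We first give the assumptions and the test on which our algorithm is built. The two theorems follow. All proofs are in the appendix.

\subsection{Assumptions}
Fix an integer $k\ge1$ and real numbers $\beta>1$ and $B\ge2$.

\begin{assumption}[Smooth mechanisms]\label{as:smooth}
For all $i$, we have $|\PA_i|\le k$, $\|f_i\|_{C^\beta}\le B$ and $1/B\le\sigma_i\le B$.
\end{assumption}

\textbf{Remark:} In \cite{zhu} the mechanisms are bounded, and the bound on score estimation assumes a globally Lipschitz score. We impose regularity on the mechanisms instead, because a Lipschitz score together with the next assumption forces the graph to have no edges (Appendix~\ref{app:disc}). Taking $k=d-1$ allows every DAG.

\begin{assumption}[Curvature margin \cite{zhu}]\label{as:margin}
We have $\beta>2$, and $\E[(\partial_j^2f_i(x_{\PA_i}))^2]\ge C_m\sigma_i^2$ for every edge $j\to i$, where $0<C_m\le1$.
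\end{assumption}

Call $(j,S;l,P)$ \emph{admissible} if $S,P\subseteq[d]$ have at most $k$ elements, $j\in P$, $j\notin S$ and $l\notin P$. Such a tuple describes two competing claims about $U=S\cup P\cup\{l\}$. One says that $j$ comes last and has parents $S$. The other says that $l$ comes last and has parents $P$.

\begin{lemma}\label{lem:test}
For every $\Lambda\ge1$ and every admissible tuple, there is a test $\Phi(j,S;l,P)\in\{0,1\}$ that uses only $k,\beta,B,\Lambda$ and the observations of $x_U$, and has the following property. Suppose that Assumptions~\ref{as:smooth} and~\ref{as:margin} hold and that $n\ge C\,n_*(C_m,\Lambda)$, where
\[
n_*(\gamma,\Lambda)=\gamma^{-\frac{4\beta+k}{4(\beta-2)}}\sqrt\Lambda+\gamma^{-\frac\beta{\beta-2}}\Lambda .
\]
Fix any topological order.
\begin{enumerate}
\item[(a)] If $j$ is last in $U$ and $S=\PA_j$, then $\Phi=0$ with probability at least $1-Ce^{-\Lambda}$.
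\item[(b)] If $l$ is last in $U$ and $P=\PA_l$, then $\Phi=1$ with probability at least $1-Ce^{-\Lambda}$.
\end{enumerate}
\end{lemma}

The lemma asserts nothing when both claims are false. Our algorithm needs no guarantee in that case.

\subsection{Error bound for score matching in causal discovery}

\begin{theorem}\label{thm:score}
Let $\Delta\ge1$, and let $\mathcal P$ consist of the models that satisfy Assumption~\ref{as:smooth} and have out-degrees at most $\Delta$. For all $d\ge k+1$ and $n\ge1$,
\[
\inf_{\hat s}\sup_{p\in\mathcal P}\E\,J_{\rm ESM}(\hat s,p)\asymp d\,\varepsilon_n^{2(\beta-1)/\beta},
\qquad
\varepsilon_n^2=\min\Big\{1,\ n^{-\frac{2\beta}{2\beta+k}}+\frac{\log d}n\Big\}.
\]
\end{theorem}

\textbf{Remark:}

\textbf{1):} No margin is assumed, so the result holds even when the graph cannot be recovered. The Gaussian tails cause no logarithmic loss.

\textbf{2):} The leading terms of \cite[Theorem 1]{zhu} are $\frac{d\log(nd)}{n\varepsilon^2}\log\N_c+d\varepsilon^2$, where $\N_c$ is the covering number of a class of networks with about $\varepsilon^{-d}$ weights. Optimizing over $\varepsilon$ gives $n^{-2/(d+4)}$ up to logarithms. In Theorem~\ref{thm:score} the exponent depends on $k$ rather than $d$, and the error per coordinate tends to zero exactly when $n/\log d\to\infty$.

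\subsection{Error bound for topological order in causal discovery}

Like SCORE, Algorithm~\ref{alg} removes one leaf at a time. It recognizes leaves through the tests of Lemma~\ref{lem:test}.

\begin{algorithm}[ht]
\caption{Causal order search by pairwise curvature tests}\label{alg}
\begin{algorithmic}
\STATE Compute $\Phi$ for all admissible tuples, with $\Lambda=C\log(d/\delta)$.
\STATE Set $R=[d]$, and let $\pi$ be the empty list.
\WHILE{$R\neq\emptyset$}
\STATE Find $l\in R$ and $P\subseteq R\setminus\{l\}$ with $|P|\le k$ such that
\STATE \quad (i) $\Phi(j,S;l,P)=1$ for all admissible $(j,S;l,P)$ with $S\subseteq R$, and
\STATE \quad (ii) $\Phi(l,P;i,S)=0$ for all admissible $(l,P;i,S)$ with $i\in R$ and $S\subseteq R$.
\STATE If there is no such pair, stop and report failure. Otherwise prepend $l$ to $\pi$ and remove it from $R$.
\ENDWHILE
\STATE Return $\pi$.
\end{algorithmic}
\end{algorithm}

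\begin{theorem}\label{thm:order}
Let $\beta>2$, $d\ge k+1$ and $0<\delta\le1/16$.
\begin{enumerate}
\item[(a)] If $n\ge C\,n_*(C_m,\log(d/\delta))$, then for every model satisfying Assumptions~\ref{as:smooth} and~\ref{as:margin}, Algorithm~\ref{alg} returns a topological order with probability at least $1-\delta$.
\item[(b)] If $C_m\le c$ and $n\le c\,n_*(C_m,\log(d/\delta))$, then every procedure fails with probability greater than $\delta$ on some model satisfying these assumptions.
\end{enumerate}
\end{theorem}

\textbf{Remark:}

\textbf{1):} The algorithm does not use $C_m$. Part (a) allows arbitrary out-degrees, while part (b) already holds for out-degree one.

\textbf{2):} The failure probability in \cite[Theorem 2]{zhu} contains the term
\[
2n\exp\Big(-\frac{nC_m^2d^2}{2^{4L+5}(\log m)^2(m^2+d^2)}\Big)
\]
for networks of depth $L$ and width $m\ge\mathrm{poly}(n,L)$. This term exceeds one when $m\ge\max\{3,C_md\sqrt n\}$. If the width requirement is disregarded and $m\asymp d$, it suggests that about $C_m^{-2}$ samples suffice. The optimal exponent is smaller than $2$ when $k<4\beta-16$. When $k>4\beta-16$, no method attains the exponent $2$.

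\textbf{3):} Under Assumption~\ref{as:smooth}, estimating $\partial_js_j$ with mean squared error $C_m$ requires $n\gtrsim C_m^{-(2\beta+k)/(2\beta-4)}$ for small $C_m$ (Appendix~\ref{app:score}). For fixed $d$ and $\delta$, ordering is cheaper by the factor $C_m^{-k/(4\beta-8)}$.

\textbf{4):} Repeating a constant-confidence test and taking a majority would multiply the first term of $n_*$ by $\log(d/\delta)$. The optimal factor is its square root.

\textbf{Proof sketch:} Work on a cube, and set $h\asymp C_m^{1/(2\beta-4)}$. The margin forces a departure from linearity of size $h^\beta$, which is too small to estimate with $n_*$ samples. We estimate the mechanisms only to accuracy $r=h^{\beta/2}$, by a tournament between convex sets of densities. Either the tournament decides between the two claims, or it yields a weight that approximately removes the dependence under both. After reweighting, the nuisance terms have size $r^2=h^\beta$. A quadratic statistic on $h^{-k}$ cells then detects the curvature. For the lower bound, we draw random mechanisms that make a single observation almost exactly standard Gaussian in either causal direction.

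\section{Related Work}

\paragraph{Score matching:} Wibisono, Wu and Yang \cite{wibisono} obtain the rate $n^{-2/(d+4)}$, up to logarithms, for sub-Gaussian laws with Lipschitz score. Bonis, Pham Ngoc and Tran \cite{bonis} obtain $n^{-2(\beta-1)/(2\beta+d)}$ for smooth positive densities on the torus. Yakovlev, Markovich and Puchkin \cite{yakovlev} estimate the score and its Jacobian for noisy data of low intrinsic dimension. Graphical structure is known to reduce the effective dimension of density estimation \cite{vandermeulen,fan}, and the first exponent in Theorem~\ref{thm:score} is Stone's exponent for derivatives \cite{stone}. The new content of that theorem is the sharp score risk with an unknown graph, growing $d$ and unbounded support. Its upper bound uses pseudo-likelihood \cite{besag} and a standard likelihood argument in the style of \cite{barron}.

\paragraph{Causal discovery:} The closest work is \cite{zhu}, from which we take the problem and the margin. Consistency for non-linear additive noise models is studied in \cite{buhlmann,kpotufe,jakobsen}. Finite-sample upper bounds are known under conditions on residual variances \cite{gaoding} and under a separation condition on local Fisher information \cite{kang}. Assumption~\ref{as:margin} requires no such comparison between nodes. Optimal sample complexities are known for classes of linear models \cite{gaotai,oh}. Gao, Wang and Aragam \cite{gaowang} relate optimal structure learning to minimax conditional independence testing, including in nonparametric models. They treat Markov equivalence classes of poly-forests. We treat general DAGs, and must orient edges that conditional independence cannot orient.

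\paragraph{Nonparametric testing:} The sample size $h^{-2\beta-k/2}$ is that of Ingster's signal detection problem \cite{ingster}. The form of the dependence on confidence appears in discrete identity testing \cite{diakonikolas}. Our tournament uses the tests of Le Cam and Birg\'e \cite{lecam,birge}. Combining a pilot estimate with a quadratic statistic is familiar from functional estimation \cite{robins}, and binning with Poissonization is used for conditional independence testing in \cite{neykov}. The moment matching in our lower bound is borrowed from variance estimation \cite{wang}.

\section{Conclusion and Limitations}

For smooth additive Gaussian noise models, we have determined the minimax risk of score estimation and the minimax sample complexity of causal ordering. The first is governed by an estimation rate and the second by a testing rate.

These results are statistical. For fixed degree bounds our procedures examine polynomially many sets of variables, but they search over function nets of exponential size. We make no claim about networks trained by SGD, and we do not address the generative modeling bound of \cite{zhu}. The procedures use $k$, $\beta$ and $B$ (and $\Delta$ in Theorem~\ref{thm:score}), and we do not track how the constants depend on them. We leave open whether the edge set can be recovered at the rate of Theorem~\ref{thm:order}.

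\appendix
\section*{Appendix introduction}
Appendix~\ref{app:lemmas} collects auxiliary lemmas. Appendices~\ref{app:test}, \ref{app:score} and~\ref{app:order} prove Lemma~\ref{lem:test}, Theorem~\ref{thm:score} and Theorem~\ref{thm:order}. Appendix~\ref{app:disc} discusses the assumptions. We use the Chernoff, Hoeffding and Bernstein inequalities \cite{vershynin}, Fano's inequality and the Varshamov--Gilbert bound \cite{tsybakov} in their standard forms.

Whenever a parameter $K\ge e$ is present, $a\preceq b$ means $a\le K^Cb$. This notation also absorbs constant factors.

\section{Relevant Lemmas}\label{app:lemmas}

\begin{lemma}[Kolmogorov--Tikhomirov; {\cite[Theorem 2.7.1]{vdvw}}]\label{lem:net}
On a cube of side $2$ and dimension at most $k$, the ball $\{\|f\|_{C^\beta}\le b\}$ contains an $\eta$-net in supremum norm whose log-cardinality is at most $C(b/\eta)^{k/\beta}$. For $\eta\ge b$, one function suffices.
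\end{lemma}

\begin{lemma}[{\cite[Section 16.4]{lecam}, \cite{birge}}]\label{lem:lecam}
Let $\mathcal C,\mathcal C'$ be convex sets of densities such that $\frac12\int(\sqrt q-\sqrt{q'})^2\ge\eta$ for all $q\in\mathcal C$ and $q'\in\mathcal C'$. There is a test between them, based on $N$ i.i.d.\ observations, whose error probability is at most $e^{-N\eta}$ under every member of either set.
\end{lemma}

The next lemma also covers the case where most labels are never observed.

\begin{lemma}\label{lem:cell}
Let $(I,W)$ be a random pair with $I\in[D]$, $|W|\le1$ and $K^{-1}\le D\Pr(I=i)\le K$ for all $i$. Put $\theta_i=\E[W\mid I=i]$ and $\Theta=D^{-1}\sum_i\theta_i^2$. Let $\Lambda\ge1$, and suppose that $\varepsilon=(\sqrt{D\Lambda}+\Lambda)/N\le1$. There is a randomized statistic $\hat\Theta\ge0$ of $N$ independent copies such that, with probability at least $1-Ce^{-\Lambda}$,
\[
\hat\Theta\preceq\Theta+\varepsilon\qquad\text{and}\qquad\Theta\preceq\hat\Theta+\varepsilon .
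\]
\end{lemma}

\begin{proof}
Use a Poisson$(N/8)$ number of observations. This number exceeds $N$ with probability at most $e^{-N}\le e^{-\Lambda}$, so we may argue as if the observations were always available. The label counts are then independent Poisson variables with means in $[\lambda/K,K\lambda]$, where $\lambda=N/(8D)$. Set
\[
M=\max\{1,\lfloor\lambda/(4K)\rfloor\},\qquad w=\min\{1,\lambda^2\}.
\]
Let $\xi_i$ indicate that label $i$ occurs at least $2M$ times, and let $w_i=\E\xi_i$. If $M=1$, then $w\preceq w_i\preceq w$. If $M\ge2$, then $w=1$ and every count has mean at least $4M$, so $1-w_i\le e^{-M/2}$. Since $e^{-M/2}+e^{-M}\le e^{-M/4}$ for $M\ge2$, in both cases
\[
\log\E e^{-M\xi_i}=\log(1-w_i+w_ie^{-M})\le-K^{-C}wM .
\]
Put $V=\sum_i\xi_i\theta_i^2$ and $F=\sum_i\xi_i$. As $\theta_i^2\le1$, Jensen's inequality gives $\log\E e^{-MV}\le-K^{-C}wMD\Theta$. With probability at least $1-3e^{-\Lambda}$, we have
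\begin{equation}\label{eq:V}
wD\Theta\preceq V+\Lambda/M,\qquad V\preceq wD\Theta+\Lambda/M,\qquad F\preceq wD+\Lambda .
\end{equation}
The first bound is Markov's inequality for $e^{-MV}$. The other two are deterministic if $M\ge2$, and are Chernoff bounds if $M=1$.

When $\xi_i=1$, let $\bar W_i$ and $\bar W_i'$ be the averages of the first $M$ and the next $M$ values with label $i$. Let $Z=\sum_{i:\xi_i=1}\bar W_i\bar W_i'$. Given the counts, the errors $\eta_i=\bar W_i-\theta_i$ and $\eta_i'=\bar W_i'-\theta_i$ are independent, centered and sub-Gaussian with variance proxy $1/M$. Moreover,
\[
Z-V=\sum_{i:\xi_i=1}\theta_i(\eta_i+\eta_i')+\sum_{i:\xi_i=1}\eta_i\eta_i' .
\]
Apply Hoeffding's inequality to the first sum. Apply Bernstein's inequality to the second, whose terms have sub-exponential norm at most $C/M$. With probability at least $1-4e^{-\Lambda}$,
\begin{equation}\label{eq:Z}
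|Z-V|\le C\sqrt{V\Lambda/M}+C\frac{\sqrt{F\Lambda}+\Lambda}M\le\frac V2+C\frac{\sqrt{F\Lambda}+\Lambda}M .
\end{equation}
Take $\hat\Theta=\max\{Z,0\}/(wD)$. Since $\lambda\preceq M\sqrt w$ and $\min\{\lambda,\lambda^2\}\preceq Mw$,
\[
\frac{\sqrt{wD\Lambda}+\Lambda}{MwD}\preceq\frac{\sqrt{D\Lambda}}N+\frac\Lambda N+\frac{D\Lambda}{N^2}\le2\varepsilon .
\]
The claim follows from \eqref{eq:V} and \eqref{eq:Z}.
\end{proof}

Let $\mathcal G$ be the Gauss--Hermite quadrature measure with $2k$ nodes. It is a symmetric probability measure whose finite support excludes $0$. Its moments of order less than $4k$ equal those of $\N(0,1)$.

\begin{lemma}\label{lem:kl}
Let $a\in\R^n$ have entries in $[-\frac12,\frac12]$, and put $\Sigma=I-\mathrm{diag}(a_t^2)$. Let $Q_a$ be the law of $\omega a+\xi$, where $\omega\sim\mathcal G$ and $\xi\sim\N(0,\Sigma)$ are independent. Then $\KL(\N(0,I)\|Q_a)\le C|a|^4$. If $a$ has only one nonzero entry, then $\KL(\N(0,I)\|Q_a)\le C|a|^{4k}$.
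\end{lemma}

\begin{proof}
Put $G=a^\top\Sigma^{-1}y$ and $V=a^\top\Sigma^{-1}a$. By symmetry of $\omega$, Jensen's inequality and $\log\cosh t\ge t^2/2-t^4/12$,
\[
\log\frac{dQ_a}{d\N(0,\Sigma)}(y)=\log\E_\omega\big[\cosh(\omega G)e^{-\omega^2V/2}\big]\ge\frac{G^2-V}2-CG^4 .
\]
For $y\sim\N(0,I)$, we have $\E G^2=a^\top\Sigma^{-2}a\ge V$ and $\E G^4\le C|a|^4$. Also $\KL(\N(0,I)\|\N(0,\Sigma))\le C\sum_ta_t^4$. This proves the first claim.

For the second, we may take $n=1$. Let $L_a=dQ_a/d\N(0,1)$, and let $\mathrm{He}_i$ be the monic Hermite polynomials. Mehler's formula gives, with norms in $L^2(\N(0,1))$,
\[
\|L_a-1\|^2=\sum_{i\ge4k}a^{2i}\frac{(\E\,\mathrm{He}_i(\omega))^2}{i!}\le(2a)^{8k}\|L_{1/2}-1\|^2\le Ca^{8k},
\]
because $L_{1/2}$ is bounded. Since $|\log L_a(y)|\le C(1+y^2)$ and $t-1-\log t\le(t-1)\log t$, the divergence is
\[
\E[L_a-1-\log L_a]\le\|L_a-1\|\,\|\log L_a\|\le C|a|^{4k}.\qedhere
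\]
\end{proof}

\section{Proof of Lemma~\ref{lem:test}}\label{app:test}

\subsection{A test on one cube}

Fix an admissible tuple. For $u\in[-1,1]^U$, write $x=u_j$ and $y=u_l$. In this subsection, densities, averages and $L^2$ norms refer to the uniform probability measure on the cube. A function is \emph{free of $x$} if it does not depend on $x$. It is \emph{affine in $x$} if it equals $A_0+xA_1$ with $A_0,A_1$ free of $x$. For densities with $K^{-1}\le q\le K$, consider the hypotheses
\begin{align*}
H_0&:\quad q=A\exp\big(x\,g(u_S)+ax^2\big),&&A\text{ free of }x,&&\|g\|_{C^\beta},|a|\le\log K,\\
H_1&:\quad q=A\exp\big(y\,f(u_P)+by^2\big),&&A\text{ free of }y,&&\|f\|_{C^\beta},|b|\le\log K.
\end{align*}
The factor $A$ is only assumed to be measurable. Note that $g$ is free of $x$ and $f$ is free of $y$.

\begin{proposition}\label{prop:local}
For all $N\ge0$, $K\ge e$ and $\Lambda\ge1$, there is a test based on $N$ observations from $q$ with the following properties. Under $H_0$, it returns $0$ with probability at least $1-Ce^{-\Lambda}$. Under $H_1$, it returns $1$ with probability at least $1-Ce^{-\Lambda}$, provided that some $\gamma\in(0,1]$ satisfies $\|\partial_x^2f\|_2^2\ge\gamma$ and $N\ge K^{C_0}n_*(\gamma,\Lambda)$.
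\end{proposition}

\begin{proof}
For a large constant $C_1$, let $h$ be the smallest reciprocal of a positive integer such that
\begin{equation}\label{eq:h}
N\ge K^{C_1}h^{-2\beta}\big(\sqrt{h^{-k}\Lambda}+\Lambda\big).
\end{equation}
If there is none, return $0$. We will prove the claim under $H_1$ whenever
\begin{equation}\label{eq:signal}
\|\partial_x^2f\|_2^2\ge K^{C_2}h^{2\beta-4}.
\end{equation}
This suffices. Indeed, for large $C_0$, the largest reciprocal integer $h'$ with $K^{C_2}(h')^{2\beta-4}\le\gamma$ satisfies \eqref{eq:h}, and hence $h\le h'$.

Put $r=h^{\beta/2}$. Write $O_\infty(t)$ and $O_2(t)$ for functions whose supremum norm and $L^2$ norm, respectively, are $\preceq t$. Call a function $\zeta$ \emph{small} if
\[
\|\zeta\|_\infty\le C\log K\qquad\text{and}\qquad\zeta=O_\infty(r)+O_2(r^2).
\]
The second summand is then also $O_\infty(1)$. Thus a small function satisfies
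\begin{equation}\label{eq:small}
\zeta=O_2(r),\qquad\zeta^2=O_2(r^2),\qquad e^\zeta=1+\zeta+O_2(r^2).
\end{equation}

\paragraph{Step 1: a tournament.}
Take $r$-nets of the two H\"older balls from Lemma~\ref{lem:net}, and an $r^2$-grid of $[-\log K,\log K]$. For each net point $(\hat g,\hat a)$, let $\mathcal C_0(\hat g,\hat a)$ be the convex hull of the densities in $H_0$ with $\|g-\hat g\|_\infty\le r$ and $|a-\hat a|\le r^2$. Define $\mathcal C_1(\hat f,\hat b)$ from $H_1$ in the same way. We call these sets of type $0$ and type $1$, and discard the empty ones. The logarithm of their number is $\preceq r^{-k/\beta}=h^{-k/2}$.

A member $q_0$ of $\mathcal C_0(\hat g,\hat a)$ is the product of $e^{x\hat g+\hat ax^2}$, a function free of $x$, and a weighted average of functions $\exp(x(g-\hat g)+(a-\hat a)x^2)$. The weights are free of $x$, and the average lies in $[e^{-2},e^2]$. Expanding the exponential and the logarithm gives the first line below. The second, for $q_1\in\mathcal C_1(\hat f,\hat b)$, is symmetric:
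\begin{equation}\label{eq:hull}
\begin{aligned}
\log q_0&=A_0+x(\hat g+\eta_0)+\hat ax^2+O_\infty(r^2),\\
\log q_1&=A_1+y(\hat f+\eta_1)+\hat by^2+O_\infty(r^2).
\end{aligned}
\end{equation}
Here $A_0,\eta_0$ are free of $x$, $A_1,\eta_1$ are free of $y$, and $|\eta_0|,|\eta_1|\le r$.

Consider every pair of sets, of equal or different types, whose $L^2$ distance is at least $r^2$. All densities are at most $K$, so Lemma~\ref{lem:lecam} applies with $\eta=r^4/(8K)$. Run its test on the first half of the sample. A set \emph{survives} if it loses no test. Any two survivors are at distance less than $r^2$. They therefore contain densities whose logarithms differ by $O_2(r^2)$.

Under either hypothesis, let $\mathcal C^*$ be a set whose net point approximates the true parameters. It contains $q$. By \eqref{eq:h}, $r^4=h^{2\beta}$ and a union bound, $\mathcal C^*$ survives with probability at least $1-e^{-\Lambda}$. We work on this event.

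If no set of type $1$ survives, return $0$. Otherwise, if no set of type $0$ survives, return $1$. These answers are correct. In the remaining case, choose survivors $\mathcal C_0(\hat g,\hat a)$ and $\mathcal C_1(\hat f,\hat b)$.

\paragraph{Step 2: one weight for both hypotheses.}
Let $E_x$ denote averaging over $x$. Put $L_x\varphi=3E_x[x\varphi]$ and $\Pi_x=E_x+xL_x$, so that $\Pi_x$ projects onto the functions affine in $x$. Define $E_y,L_y,\Pi_y$ likewise. These operators are bounded on $L^2$ and $L^\infty$, and those in $x$ commute with those in $y$.

Under $H_0$, subtract the expansions \eqref{eq:hull} of two nearby members of $\mathcal C^*$ and $\mathcal C_0(\hat g,\hat a)$. Applying $L_x$ and $I-\Pi_x$ to the difference gives the first line below, and the second is symmetric:
\begin{equation}\label{eq:pilot}
\begin{aligned}
&\text{under }H_0:&&g-\hat g\text{ is small and }|a-\hat a|\preceq r^2,\\
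&\text{under }H_1:&&f-\hat f\text{ is small and }|b-\hat b|\preceq r^2.
\end{aligned}
\end{equation}
Comparing the two chosen survivors with each other gives
\[
A_0+x\hat g+\hat ax^2-A_1-y\hat f-\hat by^2=O_\infty(r)+O_2(r^2).
\]
Define $\tilde f=\Pi_x\hat f$ and $\tilde g=E_y\hat g+yL_x\hat f$. The operator $(I-\Pi_x)L_y$ maps the left side to $\tilde f-\hat f$. The operator $(I-E_y)L_x$ maps it to $\hat g-\tilde g$. Both differences are therefore small, so \eqref{eq:pilot} also holds with $\tilde g,\tilde f$ in place of $\hat g,\hat f$. Set
\[
\tau=xE_y\hat g+yE_x\hat f+xyL_x\hat f+\hat ax^2+\hat by^2 .
\]
Then $|\tau|\le C\log K$. The function $\tau-x\tilde g-\hat ax^2$ is free of $x$, and $\tau-y\tilde f-\hat by^2$ is free of $y$.

Let $\mu(u_P)$ and $\nu(u_P)$ be the averages of $qe^{-\tau}$ and $3yqe^{-\tau}$ over the coordinates outside $P$. We have $K^{-C}\le\mu\le K^C$.

Under $H_0$, put $\zeta=g-\tilde g$, which is small and free of $x$. By \eqref{eq:small} and \eqref{eq:pilot}, $qe^{-\tau}=\tilde A(1+x\zeta)+O_2(r^2)$, where $\tilde A=O_\infty(1)$ is free of $x$. Hence
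\begin{equation}\label{eq:null}
\mu=(\text{free of }x)+O_2(r),\qquad\nu=(\text{affine in }x)+O_2(r^2).
\end{equation}
Under $H_1$, put $\zeta=f-\tilde f$, which is small and depends only on $u_P$. Now $qe^{-\tau}=\tilde A(1+y\zeta)+O_2(r^2)$, where $\tilde A=O_\infty(1)$ is free of $y$. Averaging over $y$ first, we obtain
\begin{equation}\label{eq:alt}
\nu=\mu\zeta+O_2(r^2).
\end{equation}
In this case we also have $\partial_x^2\zeta=\partial_x^2f$ and $\|\zeta\|_{C^\beta}\preceq1$.

\paragraph{Step 3: a quadratic functional that separates the hypotheses.}
Divide $[-1,1]^P$ into $D=h^{-|P|}\le h^{-k}$ cells of side $2h$. For a cell $I$, let $\langle\cdot,\cdot\rangle_I$ and $\|\cdot\|_I$ refer to the uniform probability measure on $I$. Consider the functions that are polynomials of total degree at most $2\lb$ on each cell. Let $\mathcal V_1$ consist of those orthogonal, on each cell, to all functions free of $x$. Let $\mathcal V_2$ consist of those orthogonal, on each cell, to all functions affine in $x$. The orthogonal projections $\mathsf P_1,\mathsf P_2$ onto these spaces act cell by cell. Define
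\[
\Theta=\|\mathsf P_2\nu\|_2^2+r^2\|\mathsf P_1\mu\|_2^2 .
\]
We claim that
\begin{equation}\label{eq:sep}
\Theta\preceq r^4\quad\text{under }H_0,\qquad\qquad h^4\|\partial_x^2f\|_2^2\preceq\Theta+r^4\quad\text{under }H_1 .
\end{equation}
The first bound follows from \eqref{eq:null}.

For the second, let $T$ equal, on each cell, the Taylor polynomial of $\zeta$ of degree $\lb$ at the center of the cell. Then
\begin{equation}\label{eq:taylor}
\zeta-T=O_\infty(r^2),\qquad h^2(\partial_x^2f-\partial_x^2T)=O_\infty(r^2).
\end{equation}
On a cell $I$, write $T=T_1+T_2$, where $T_1$ is the projection of $T$ onto the functions affine in $x$. Both parts are polynomials of degree at most $\lb$. On this cell, $T_2$ belongs to $\mathcal V_2$ and $T_1T_2$ belongs to $\mathcal V_1$. After rescaling the cell, equivalence of norms on polynomials of bounded degree gives
\[
\|T_1T_2\|_I\le C\|T\|_I\|T_2\|_I,\qquad h^2\|\partial_x^2T\|_I\le C\|T_2\|_I .
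\]
Using the lower bound on $\mu$, we get
\[
K^{-C}\|T_2\|_I^2\le\langle\mu T_2,T_2\rangle_I=\langle\mu T,T_2\rangle_I-\langle\mu,T_1T_2\rangle_I
\le\big(\|\mathsf P_2(\mu T)\|_I+C\|\mathsf P_1\mu\|_I\|T\|_I\big)\|T_2\|_I .
\]
Write $\zeta=\zeta_1+\zeta_2$ with $\zeta_1=O_\infty(r)$ and $\zeta_2=O_2(r^2)$. By averaging over the other coordinates, we may take both parts to depend only on $u_P$. Then $\|T\|_I\preceq r+\|\zeta_2\|_I$. Also $\|\mathsf P_1\mu\|_I\le\|\mu\|_I\preceq1$. Therefore
\[
h^2\|\partial_x^2T\|_I\preceq\|\mathsf P_2(\mu T)\|_I+r\|\mathsf P_1\mu\|_I+\|\zeta_2\|_I .
\]
Square this inequality and average over the cells. By \eqref{eq:alt} and \eqref{eq:taylor}, $\mu T=\nu+O_2(r^2)$. Together with the second part of \eqref{eq:taylor}, this proves \eqref{eq:sep}.

\paragraph{Step 4: estimating the functional.}
Condition on the first half of the sample, so that $\tau$ is fixed. Choose orthonormal bases of $\mathcal V_1$ and $\mathcal V_2$ on one cell, and extend them periodically. This gives at most $C$ functions $\psi$, each bounded by $C$. Associate the variable $W=re^{-\tau}\psi$ with each basis function of $\mathcal V_1$, and $W=3ye^{-\tau}\psi$ with each basis function of $\mathcal V_2$. Then $|W|\preceq1$.

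The corresponding coefficient, $r\langle\mu,\psi\rangle_I$ or $\langle\nu,\psi\rangle_I$, equals $D\Pr(u_P\in I)\,\E[W\mid u_P\in I]$. Since $K^{-1}\le D\Pr(u_P\in I)\le K$, the quantity $\Theta$ is within a factor $K^2$ of
\[
\sum_W\frac1D\sum_I\big(\E[W\mid u_P\in I]\big)^2 .
\]
Apply Lemma~\ref{lem:cell} to each rescaled $W$ on the second half of the sample, and add the resulting statistics. By \eqref{eq:h}, the error $\varepsilon$ in that lemma is at most $r^4$. With probability at least $1-Ce^{-\Lambda}$, the sum $\hat\Theta$ satisfies $\hat\Theta\preceq\Theta+r^4$ and $\Theta\preceq\hat\Theta+r^4$.

Under $H_0$, \eqref{eq:sep} now gives $\hat\Theta\le K^{C_3}r^4$ for a constant $C_3$. Return $1$ exactly when $\hat\Theta>K^{C_3}r^4$. If the test returns $0$ under $H_1$, then \eqref{eq:sep} gives $\|\partial_x^2f\|_2^2\preceq h^{-4}r^4=h^{2\beta-4}$. This contradicts \eqref{eq:signal} when $C_2$ is large.
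\end{proof}

\subsection{From one cube to the whole space}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Tile $\R^U$ by the cubes $Q_z=z+[-1,1)^U$ with $z\in(2\mathbb Z)^U$. Let $p_z=\Pr(x_U\in Q_z)$.

The density of \eqref{eq:model} is a product of $d$ Gaussian factors. For fixed $x_U$, the factors with index outside $U$ integrate to one over the remaining coordinates, as one sees by integrating in reverse topological order. Hence the marginal density $p_U(x_U)$ is an average of products of Gaussian densities with variances $\sigma_i^2$, $i\in U$, and means in $[-B,B]$. On $Q_z$, it follows that
\[
\Big|\log p_U+\sum_{i\in U}\frac{z_i^2}{2\sigma_i^2}\Big|\le C(1+|z|).
\]
Thus $p_z\le Ce^{-c|z|^2}$. Moreover, the conditional density $q_z$ of $x_U-z$ given $x_U\in Q_z$ lies between $K_z^{-1}$ and $K_z$, where $K_z=e^{C_4(1+|z|)}$ and $C_4$ is large.

On the observations in each cube, run the test of Proposition~\ref{prop:local} with parameters $K_z$ and $\Lambda+|z|$. Set $\Phi=1$ if at least one of these tests returns $1$. Empty cubes return $0$. Given the cube of every observation, the shifted observations in $Q_z$ are i.i.d.\ with density $q_z$, so the proposition applies conditionally.

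(a) The law of $x_j$ given $x_{U\setminus\{j\}}$ is $\N(f_j(x_S),\sigma_j^2)$. So every $q_z$ satisfies $H_0$, with $g=(f_j(z_S+\cdot)-z_j)/\sigma_j^2$ and $a=-1/(2\sigma_j^2)$. The error probability is at most $\sum_zCe^{-\Lambda-|z|}\le Ce^{-\Lambda}$.

(b) In the same way, every $q_z$ satisfies $H_1$, with $f=(f_l(z_P+\cdot)-z_l)/\sigma_l^2$. Let $\kappa_z=\|\partial_x^2f\|_2^2$ for this cube, so that $\kappa_z\le B^6$. Since $j\to l$ is an edge, Assumption~\ref{as:margin} gives $\sum_zp_zK_z\kappa_z\ge C_m/B^2$. As $\sum_zK_z^{-1}\le C$, there is a cube for which
\[
\gamma:=\frac{c\,C_m}{K_z^2\,p_z}\le B^{-6}\kappa_z\le\min\{1,\kappa_z\}.
\]
Both exponents of $1/\gamma$ in $n_*$ are at least $\beta/(\beta-2)>1$. Therefore
\[
K_z^{C_0}\,n_*(\gamma,\Lambda+|z|)\le K_z^C\,p_z^{\beta/(\beta-2)}\,n_*(C_m,\Lambda)\le C\,p_z\,n_*(C_m,\Lambda)\le np_z/2 .
\]
The middle inequality holds because the Gaussian decay of $p_z^{2/(\beta-2)}$ dominates $K_z^C$. The last one is the assumption on $n$.

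The left side is at least $\Lambda$. By enlarging the constant in the assumption on $n$, we may also assume that $np_z\ge8\Lambda$. By Chernoff's bound, $Q_z$ then contains at least $np_z/2$ observations with probability at least $1-e^{-\Lambda}$. Proposition~\ref{prop:local} completes the proof.
\end{proof}

\section{Proof of the error bound for score estimation (Theorem~\ref{thm:score})}\label{app:score}

\subsection{Upper bound}
Write $\varepsilon=\varepsilon_n$. The degree bound gives $\E s_j^2\le C$ for all $j$, so $\hat s=0$ suffices if $\varepsilon=1$. Assume that $\varepsilon<1$, and fix a node $j$.

\paragraph{A finite family of conditional densities.}
Tile the domain of a mechanism by cubes of side $2$. On the cube centered at $z$, take the net of Lemma~\ref{lem:net} with radius $\varepsilon(1+|z|)^{2\beta}$. Classify the functions in the H\"older ball by their nearest net points on all cubes, and keep one function from each class. The resulting family has log-cardinality at most
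\[
C\varepsilon^{-k/\beta}\sum_z(1+|z|)^{-2k}\le C\varepsilon^{-k/\beta}.
\]
Every mechanism $f$ has a representative $f^*$ with $|f(u)-f^*(u)|\le C\varepsilon(1+|u|)^{2\beta}$.

The conditional density of $x_j$ given the other coordinates is
\[
p_j(x_j\mid x_{-j})\propto\exp\Big(-\sum_{i\in\{j\}\cup\CH_j}\frac{(x_i-f_i(x_{\PA_i}))^2}{2\sigma_i^2}\Big).
\]
Let $\mathcal Q$ contain all conditional densities of this form in which the graph satisfies the degree bounds, the mechanisms are representatives, and the $\sigma_i$ lie on an $\varepsilon$-grid of $[1/B,B]$. Each involves a bounded number of nodes, so $\log|\mathcal Q|\le C(\varepsilon^{-k/\beta}+\log d)\le Cn\varepsilon^2$. Let $\hat q$ maximize the conditional likelihood over $\mathcal Q$, and set $\hat s_j=\partial_j\log\hat q$.

\paragraph{Hellinger error.}
Obtain $p^*$ from $p$ by replacing the mechanisms and standard deviations of $j$ and its children by their approximations. Let $q^*\in\mathcal Q$ be its conditional density. The chain rule for divergence and the formula for Gaussian divergences give
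\[
\E\log(p_j/q^*)\le\KL(p\|p^*)\le C\varepsilon^2 .
\]
Put $H(q)=1-\E\sqrt{q/p_j}=\frac12\E(1-\sqrt{q/p_j})^2$. For each $q\in\mathcal Q$, the observations $x_{(1)},\dots,x_{(n)}$ satisfy
\[
\E\exp\Big(nH(q)+\frac12\sum_t\log\frac q{p_j}(x_{(t)})\Big)=e^{nH(q)}(1-H(q))^n\le1 .
\]
Sum over $q$, keep the term of $\hat q$, and apply Jensen's inequality. Since the likelihood of $\hat q$ is at least that of $q^*$,
\begin{equation}\label{eq:hell}
\E H(\hat q)\le\frac{\log|\mathcal Q|}n+\frac12\E\log\frac{p_j}{q^*}\le C\varepsilon^2 .
\end{equation}

\paragraph{From Hellinger error to score error.}
Fix $q\in\mathcal Q$, and let $\ell=\log(p_j/q)$ and $t=\varepsilon^{1/\beta}$. Let $V$ consist of $j$ and its children in the two graphs. Put $A(x)=1+|x_V|$, so that $\E A^{2\beta}\le C$. Let $\mathbf e_j$ be the $j$th unit vector.

On the segment $\{x+v\mathbf e_j:|v|\le1\}$, both $|\partial_j\ell|$ and $|\partial_j\log p|$ are at most $CA(x)$. The Taylor expansion of $\ell$ in $v$ of degree $\lb$ has remainder at most $CA(x)|v|^\beta$. Choose a polynomial $\kappa$ with $\int_{-1}^1\kappa(v)v^i\,dv=\mathbf 1\{i=1\}$ for $0\le i\le\lb$. Then
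\begin{equation}\label{eq:kernel}
\Big|\partial_j\ell(x)-t^{-1}\int_{-1}^1\kappa(v)\,\ell(x+tv\mathbf e_j)\,dv\Big|\le CA(x)t^{\beta-1}.
\end{equation}
Suppose that $tA(x)\le1$. Then $\ell$ and $\log p$ vary by at most $C$ over the points $x+tv\mathbf e_j$, $|v|\le1$. We claim that
\begin{equation}\label{eq:point}
(\partial_j\ell(x))^2\le Ct^{-2}\int_{-1}^1\min\{\ell(x+tv\mathbf e_j)^2,1\}\,dv+CA(x)^2t^{2\beta-2}.
\end{equation}
If $|\ell|\le1$ at one of these points, then $|\ell|\le C$ at all of them, and \eqref{eq:point} follows from \eqref{eq:kernel}. Otherwise the integrand equals one, and \eqref{eq:point} follows from $|\partial_j\ell|\le CA\le C/t$.

Integrate \eqref{eq:point} against $p$ over $\{tA\le1\}$, using $p(x)\le Cp(x+tv\mathbf e_j)$. On $\{tA>1\}$, use $(\partial_j\ell)^2\le CA^2\le CA^{2\beta}t^{2\beta-2}$. Since $\min\{\ell^2,1\}\le C(1-e^{-\ell/2})^2$, we get
\[
\E(\partial_j\ell)^2\le Ct^{-2}H(q)+Ct^{2\beta-2}.
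\]
For $q=\hat q$, we have $\partial_j\ell=s_j-\hat s_j$. By \eqref{eq:hell}, its expected squared norm is at most $C\varepsilon^{2(\beta-1)/\beta}$. Summing over $j$ proves the upper bound.

\subsection{Lower bound}

\paragraph{The cost of unknown mechanisms.}
Let $h$ be the largest reciprocal integer below $c\,n^{-1/(2\beta+k)}$, with $c$ small. Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^k$. For binary vectors $\omega$, put
\[
f_\omega(u)=c_1h^\beta\sum_{v\in\{0,\dots,1/h-1\}^k}\omega_v\,\psi(u/h-v),
\]
where $c_1$ is small enough that $\|f_\omega\|_{C^\beta}\le B$. Consider a block with roots $u\sim\N(0,I_k)$ and child $y=f_\omega(u)+\N(0,1)$. Its density is bounded below on $[0,1]^{k+1}$. Its first score coordinate is $-u_1+\partial_1f_\omega(u)(y-f_\omega(u))$, which is affine in $y$ with slope $\partial_1f_\omega$.

The Varshamov--Gilbert bound gives $2^{h^{-k}/8}$ vectors at pairwise Hamming distance at least $h^{-k}/8$. For two of them, the squared $L^2([0,1]^{k+1})$ distance between these score coordinates is at least
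\[
\tfrac1{12}\|\partial_1f_\omega-\partial_1f_{\omega'}\|_{L^2}^2\gtrsim h^{2\beta-2}.
\]
The divergence between the laws of the samples is at most $Cnh^{2\beta}$, a small multiple of $h^{-k}$. By Fano's inequality, the Bayes risk under the uniform prior is $\gtrsim h^{2\beta-2}$.

Take $\lfloor d/(k+1)\rfloor$ blocks with independent priors, and leave the other nodes isolated. For any one block, the training data and test coordinates of the others are independent randomization, which cannot reduce its Bayes risk. The total risk is therefore $\gtrsim d\,n^{-2(\beta-1)/(2\beta+k)}$.

When $\beta>2$, the function $\partial_1s_1$ is affine in $y$ with slope $\partial_1^2f_\omega$. The same argument bounds its estimation risk below by $c\,n^{-2(\beta-2)/(2\beta+k)}$. This proves Remark 3 after Theorem~\ref{thm:order}.

\paragraph{The cost of the unknown graph.}
It remains to prove the lower bound $c\,d\min\{1,\log d/n\}^{(\beta-1)/\beta}$. For bounded $d$, it follows from the preceding one. So let $M=\lfloor d/2\rfloor$ be large. The minimax risk is nonincreasing in $n$, so it suffices to treat $n\ge C\log M$.

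Define $h\le1$ by $h^{2\beta}=\log M/(n+1)$, and let $f(t)=\frac12h^\beta\sin(t/h)$. Then $\|f\|_{C^\beta}\le1$. For a uniformly random permutation $\pi$ of $[M]$, take standard Gaussian roots $x_j$ and children $y_{\pi(j)}=f(x_j)+\N(0,1)$. The score coordinate of $x_j$ is $-x_j+f'(x_j)(y_{\pi(j)}-f(x_j))$.

Regard the point at which the loss is evaluated as observation $n+1$, and let $\mathcal D$ denote all $n+1$ observations. Draw $\pi'$ from the posterior given $\mathcal D$, conditionally independently of $\pi$. The mean squared error for the coordinate $x_j$ is at least its expected posterior variance. By exchangeability of the observations, this equals $\frac12\E\,\Gamma_j(\pi(j),\pi'(j))$, where
\[
\Gamma_j(i,i')=\frac1{n+1}\sum_{t=1}^{n+1}f'(x_{(t),j})^2\,(y_{(t),i}-y_{(t),i'})^2 .
\]
Given $\pi$, for $i\ne i'$ the summands are independent, and each exceeds $ch^{2\beta-2}$ with probability at least $c$. Apply Chernoff's bound and a union bound over at most $M^3$ triples. With probability at least $1-1/M$, we have $\Gamma_j(i,i')\gtrsim h^{2\beta-2}$ for all $j$ and all $i\ne i'$.

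Comparison with the standard Gaussian law bounds the mutual information between $\pi$ and $\mathcal D$ by $(n+1)M\|f\|_\infty^2/2=\frac18M\log M$. For large $M$, the conditional entropies thus satisfy
\[
\sum_j\mathrm{Ent}(\pi(j)\mid\mathcal D)\ge\log M!-\tfrac18M\log M\ge\tfrac34M\log M .
\]
Fano's inequality gives $\sum_j\Pr(\pi'(j)\ne\pi(j))\ge M/2$. The total risk is therefore $\gtrsim(M/2-1)h^{2\beta-2}\gtrsim d(\log d/n)^{(\beta-1)/\beta}$. \qed

\section{Proof of the error bound for the topological order (Theorem~\ref{thm:order})}\label{app:order}

\subsection{Upper bound}
Fix a topological order. There are at most $d^C$ admissible tuples. With $\Lambda=C\log(d/\delta)$, all conclusions of Lemma~\ref{lem:test} hold simultaneously with probability at least $1-\delta$. Work on this event. Suppose inductively that $R$ contains the parents of all its members.

A suitable pair exists. Let $l$ be the last node of $R$, and let $P=\PA_l$. Then condition (i) holds by Lemma~\ref{lem:test}(b), and condition (ii) holds by Lemma~\ref{lem:test}(a).

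Conversely, suppose that $(l,P)$ satisfies both conditions. Let $j$ be the last node of $P\cup\{l\}$. If $j\ne l$, then $j$ is also last in $\PA_j\cup P\cup\{l\}$. Hence $\Phi(j,\PA_j;l,P)=0$, contrary to (i). So $l$ comes after every node of $P$.

If $l$ had a child $i\in R$, then $i$ would be last in $P\cup\PA_i\cup\{i\}$. Hence $\Phi(l,P;i,\PA_i)=1$, contrary to (ii). Thus $l$ has no child in $R$, and removing it preserves the inductive hypothesis. Every node is removed after its children, so $\pi$ is a topological order.

\subsection{Lower bound}

\paragraph{Random mechanisms.}
Let $\vartheta:[0,1]\to[0,\pi/2]$ be smooth, equal to $0$ near $0$, and equal to $\pi/2$ near $1$. Define $\chi(t)=\cos\vartheta(t)$ and $\chi(t-1)=\sin\vartheta(t)$ for $t\in[0,1]$, and let $\chi=0$ elsewhere. The function $\psi(u)=\prod_{i=1}^k\chi(u_i)$ is smooth, is supported in $(-1,1)^k$, and satisfies $\sum_{v\in\mathbb Z^k}\psi(u-v)^2=1$. For $h\le1$, put
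\begin{equation}\label{eq:prior}
f_\omega(u)=\rho\sum_{v\in\mathbb Z^k}\omega_v\,\psi(u/h-v),\qquad\rho=c_1h^\beta,
\end{equation}
where the $\omega_v$ are i.i.d.\ with the law $\mathcal G$ of Lemma~\ref{lem:kl}. Take $c_1$ small enough that $2^{k/2}\rho\le\frac12$ and $\|f_\omega\|_{C^\beta}\le B$ for every realization.

A block has $k+1$ variables $(x,y,z)$, with $z\in\R^{k-1}$. In orientation $1$, the roots are $u=(x,z)\sim\N(0,I_k)$, and $y=f_\omega(u)+\N(0,1-\rho^2)$. In orientation $0$, the roles of $x$ and $y$ are exchanged. Both satisfy Assumption~\ref{as:smooth}.

\paragraph{The margin.}
On $[0,1]^k$, consider $F=\sum_{v\in\{0,1\}^k}\alpha_v\psi(\cdot-v)$. Suppose that $\partial_j^2F\equiv0$. Since $\partial_jF$ vanishes near $u_j=0$, the function $F$ is constant in $u_j$. The functions $1$, $\cos\vartheta$ and $\sin\vartheta$ are linearly independent, so $F\equiv0$ and $\alpha_v=F(v)=0$. Thus $\int_{[0,1]^k}(\partial_j^2F)^2$ is a positive definite quadratic form in $\alpha$.

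The $|\omega_v|$ are bounded away from zero. Summing over the $\lfloor1/h\rfloor^k$ grid cells of side $h$ inside $[0,1]^k$ gives, for every realization and every $j$,
\begin{equation}\label{eq:margin}
\E_{u\sim\N(0,I_k)}\big(\partial_j^2f_\omega(u)\big)^2\ge c\,\rho^2h^{-4}.
\end{equation}
For $C_m\le c$, we can therefore choose $h\asymp C_m^{1/(2\beta-4)}$ with $h\le1$ such that Assumption~\ref{as:margin} always holds.

\paragraph{Divergence from the Gaussian law.}
Let $\bar P_0$ and $\bar P_1$ be the laws of $n$ observations of one block in the two orientations, averaged over $\omega$. Let $Q=\N(0,I_{k+1})^{\otimes n}$. By symmetry, $\mathcal K:=\KL(Q\|\bar P_1)=\KL(Q\|\bar P_0)$. We claim that
\begin{equation}\label{eq:K}
\mathcal K\le Cn\rho^2\qquad\text{and}\qquad\mathcal K\le C\big(n^2\rho^4h^k+n\rho^{4k}\big).
\end{equation}
The first bound follows from convexity of the divergence and $|f_\omega|\le C\rho$.

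For the second, condition on the root observations $u_{(1)},\dots,u_{(n)}$, which have the same law under $Q$ and $\bar P_1$. Put $a_{v,t}=2^{k/2}\rho\,\psi(u_{(t)}/h-v)$. Split $\mathbb Z^k$ into its $2^k$ residue classes $J$ modulo $2$. Under $\bar P_1$, the vector of responses has the law of $2^{-k/2}\sum_JY^J$, where
\[
Y^J_t=\sum_{v\in J}\omega_va_{v,t}+\N\Big(0,\ 1-\sum_{v\in J}a_{v,t}^2\Big)
\]
and all Gaussian terms are independent. Indeed, the total noise variance is $1-\rho^2$, because $\sum_v\psi(\cdot-v)^2=1$. Under $Q$, the same representation holds with independent $Y^J\sim\N(0,I_n)$.

The vectors $Y^J$ are independent. Within one class, the vectors $a_v=(a_{v,t})_{t\le n}$ have disjoint supports. By data processing and additivity of the divergence,
\[
\mathcal K\le\E\sum_v\KL\big(\N(0,I_n)\,\|\,Q_{a_v}\big).
\]
Let $N_v$ be the number of nonzero entries of $a_v$. By Lemma~\ref{lem:kl}, the summand is at most $C\rho^{4k}$ if $N_v=1$, and at most $C\rho^4N_v(N_v-1)$ otherwise. Each point lies in the supports of at most $2^k$ of the bumps, and each support has probability at most $Ch^k$. Hence $\sum_v\E N_v\le2^kn$ and $\sum_v\E N_v(N_v-1)\le Cn^2h^k$. This proves \eqref{eq:K}.

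\paragraph{Putting things together.}
By Jensen's inequality,
\[
\int\sqrt{d\bar P_0\,d\bar P_1}=\E_Q\exp\Big(\frac12\log\frac{d\bar P_0}{dQ}+\frac12\log\frac{d\bar P_1}{dQ}\Big)\ge e^{-\mathcal K}.
\]
For a uniformly random orientation, the Bayes error is $\frac12\int\min\{d\bar P_0,d\bar P_1\}$. By the Cauchy--Schwarz inequality, it is at least $\frac14e^{-2\mathcal K}$.

Take $M=\lfloor d/(k+1)\rfloor$ blocks with independent orientations and mechanisms, and let the other nodes be isolated standard Gaussians. A topological order determines all $M$ orientations. The posterior factorizes over the blocks, so the average success probability of any procedure is at most $(1-\frac14e^{-2\mathcal K})^M$.

Suppose that a procedure succeeds with probability at least $1-\delta$ on every model. Then $\frac M4e^{-2\mathcal K}\le-\log(1-\delta)\le2\delta$. Put $\Lambda=\log(d/\delta)$. Since $\delta\le1/16$ and $M\ge\max\{1,d/(2k+2)\}$,
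\[
2\mathcal K\ge\log\frac M{8\delta}\gtrsim\Lambda .
\]
The first bound in \eqref{eq:K} gives $n\gtrsim h^{-2\beta}\Lambda$. The second gives either $n\gtrsim h^{-2\beta-k/2}\sqrt\Lambda$ or $n\gtrsim h^{-4k\beta}\Lambda$. The latter implies the former, because $4k\beta\ge2\beta+k/2$. Hence
\[
n\gtrsim h^{-2\beta-k/2}\sqrt\Lambda+h^{-2\beta}\Lambda\asymp n_*(C_m,\Lambda),
\]
which proves part (b). \qed

\section{Discussion of the assumptions}\label{app:disc}

\paragraph{A Lipschitz score excludes curved edges.}
Suppose that $j$ has children, and let $i$ be the last of them in a topological order. No mechanism in \eqref{eq:jac} depends on $x_i$. So $\partial_js_j$ is affine in $x_i$, with slope $\partial_j^2f_i/\sigma_i^2$. If the score is globally Lipschitz, this function is bounded, and the slope must vanish. This contradicts any positive margin. Hence the two assumptions of \cite[Theorem 1]{zhu} hold together only for the graph without edges.

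\paragraph{The margin alone is not enough.}
Fix $n$ and any $C_m>0$. In \eqref{eq:prior}, take $k=1$ and $\rho=C\sqrt{C_m}\,h^2$, and let $h\to0$. For small $h$, the mechanisms are infinitely differentiable and bounded by one. Their second derivatives are bounded by $C\sqrt{C_m}$, and they have margin $C_m$ by \eqref{eq:margin}. However, $\mathcal K\le Cn\rho^2\to0$. By Pinsker's inequality, the total variation distance between $\bar P_0$ and $\bar P_1$ tends to zero.

Thus, if only boundedness and the margin are assumed, every procedure has worst-case error probability at least $1/2$ at every sample size, even with two variables. In particular, the condition $\beta>2$ in Theorem~\ref{thm:order} cannot be relaxed to $\beta=2$.

\end{document}
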